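# Estimating a mixture of two product distributions in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-pass algorithm that learns any mixture of two product distributions over $n$ bits to KL-divergence $\epsilon$ from $\tilde O(n/\epsilon^2)$ examples, in time nearly linear in the size of the sample. If the biases are bounded away from 0 and 1 and both mixture weights are at least $\gamma$, then $\tilde O(n/\epsilon+n/\max\{\gamma,\epsilon\}^2)$ examples suffice. The first term is statistically necessary, and we match the second by a lower bound against low-degree tests.

## 1 Introduction

A learner that receives no labels can still be asked a precise question: which distribution produced the data? Mixtures of simple distributions are a common form for the answer, and a mixture of two product distributions over $\{0,1\}^n$ is the most basic high-dimensional example. Freund and Mansour [FM99] showed that such a mixture can be learned in Kullback-Leibler (KL) divergence in polynomial time, provided that the biases of both components lie in $[\alpha,1-\alpha]$ for a constant $\alpha>0$. Their bounds, as reported in [JO14], are $\tilde O(n^2/\epsilon^2)$ examples and $\tilde O(n^{3.5}/\epsilon^5)$ time.

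In this work we show that learning the mixture costs little more than reading the sample. Our algorithm sees each example once, spends amortized time $\tilde O(n)$ on it, and outputs a mixture of two product distributions. With no assumption on the target it uses $\tilde O(n/\epsilon^2)$ examples. Under the assumption of [FM99], and with both weights at least $\gamma$, it uses

$$\tilde O\left(\frac n\epsilon+\frac{n}{\max\{\gamma,\epsilon\}^2}\right)$$

examples. For every $\gamma\ge\sqrt\epsilon$ this is, up to logarithms, the number needed for a *single* product distribution. No separation between the components is required.

A learner with unlimited time does not need the second term. We prove that low-degree polynomials do need it for a testing problem that every learner solves. This is evidence that our sample size is optimal for efficient algorithms at every weight. Extending the lower bound to all efficient algorithms requires a hardness conjecture, and we do not know whether the weight-dependent upper bound holds without the assumption on the biases.

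The algorithm builds on two ideas of [FM99], holding out attributes and searching along a line. We add three ingredients. The first is a rescaling of the attributes, with a floor on the variances that is tuned to the distance between the components. It lets us handle biases equal to 0 or 1. The second is a two-parameter family of candidates whose likelihoods can be evaluated together. The third is a correction of the rare component in which each attribute is held out from all the others. It keeps the sample size at $\tilde O(n/\epsilon)$ down to $\gamma=\sqrt\epsilon$.

We mention only the closest earlier work. The computational model is due to Kearns et al. [KMR+94]. Cryan, Goldberg and Goldberg [CGG01] also gave a polynomial algorithm for two components. Feldman, O'Donnell and Servedio [FOS08] learn $k$ arbitrary components in KL-divergence in time $(n/\epsilon)^{O(k^3)}$, and Chen and Moitra [CM19] reduced the exponent to $O(k^2)$ in variation distance. The bounds of [JO14] and [GJM+24] depend on a condition number or a separation parameter. Diakonikolas et al. [DKK+16] learn two components with bounded biases from corrupted data, in variation distance. To our knowledge, no published algorithm for two unseparated components runs in nearly linear time, or attains KL-divergence $\epsilon$ from $\tilde O(n/\epsilon)$ examples in polynomial time.

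Several of our tools are borrowed. The covariance between two halves of the attributes was used by Chaudhuri and Rao [CR08]. Power iteration on fresh batches is studied in [MCJ13, HP14], and moments of three views in [AHK12]. A dominant attribute is treated separately in [DKK+16], and rescaling by marginals appears in [TCK+26]. The low-degree method is described in [Hop18, KWB19]. Imbalanced Gaussian mixtures have served as hard instances for robust mean estimation [BB19, CDMM26], and our instance is a binary relative of these.

Section 2 fixes the notation and Section 3 presents the algorithm. Section 4 analyzes it and ends with the main result, Theorem 4.12. Section 5 gives the lower bound.

## 2 Model and Notation

### 2.1 Notation

We write $x_S$ for the restriction of a vector to a set $S$ of attributes, and $\|\cdot\|$ for the Euclidean or operator norm. Throughout, $n\ge2$, $\epsilon\le1/4$, and

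$$L=\lceil C_0\log(n/\epsilon)\rceil,\qquad \rho=\epsilon/n,\qquad v(y)=y(1-y),$$

where $C_0$ is a large constant. The operation $\mathrm{round}$ clips every coordinate to $[\rho,1-\rho]$.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $C_0$. Thus a quantity that is $O(1/L)$ may be assumed smaller than any fixed constant. The symbol $\tilde O$ hides powers of $\log(n/(\epsilon\delta))$, where $\delta$ is the failure probability.

*With good probability* means with probability at least $0.999$, given the earlier steps. By Markov's inequality, a nonnegative variable is at most a constant times its mean with good probability. The analysis of each trial below uses fewer than 100 such events.

### 2.2 Product distributions

Let $D_y$ be the product distribution on $\{0,1\}^n$ with mean, or *center*, $y$. Expectation under it is written $E_y$. The *model* $(p,q,\gamma)$ is the mixture $\gamma D_p+(1-\gamma)D_q$. The target is $P=(p,q,\gamma)$ with $\gamma\le1/2$, and we put

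$$\mu=\gamma p+(1-\gamma)q,\qquad \Delta=p-q,\qquad w=\gamma(1-\gamma).$$

The hidden *label* $z$ of an example is 1 if it came from $D_p$ and 0 otherwise.

Let $\mathrm{Hel}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the standard inequalities

$$\mathrm{Hel}^2(P,Q)\le KL(P\|Q)\le\sum_x\frac{(P(x)-Q(x))^2}{Q(x)},\qquad KL(P\|Q)\lesssim\Big(1+\log\max_x\frac{P(x)}{Q(x)}\Big)\mathrm{Hel}^2(P,Q).\tag{1}$$

For a single bit, $\mathrm{Hel}^2(y,y+e)\le2\ell(y,e)$, where

$$\ell(y,e)=\min\{e^2/v(y),\,|e|\},\qquad \ell(y,0)=0.$$

Note that $\ell(y,e+e')\lesssim\ell(y,e)+\ell(y,e')$, and that $E\,\ell(y,e)\le\ell(y,\sqrt{Ee^2})$ for random $e$.

For centers, define the metric $d$ by $d(y,y')^2=\sum_i\mathrm{Hel}^2(y_i,y_i')$. For $y\in[0,1]^n$ and $y'\in\mathbb R^n$,

$$d(y,\mathrm{round}(y'))^2\lesssim\epsilon+\sum_i\ell(y_i,y_i'-y_i),\qquad KL(D_y\|D_{\mathrm{round}(y')})\lesssim L\,d(y,\mathrm{round}(y'))^2.\tag{2}$$

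For the first bound, clipping to $[0,1]$ does not increase $|y_i'-y_i|$, and the remaining clipping costs $O(\rho)$ per attribute. The second bound is (1), applied to each attribute.

### 2.3 Learning Algorithm

A learning algorithm receives independent examples from $P$. With probability $1-\delta$ it must output a model $Q$ with $KL(P\|Q)\le\epsilon$. We charge unit cost for real arithmetic, elementary functions and drawing a random number.

We treat two cases, each with its own batch size $m$.

* In the *general case* nothing is assumed, and $m=\lceil L^6n/\epsilon^2\rceil$.
* In the *bounded case* $p,q\in[\alpha,1-\alpha]^n$ and $\epsilon\le\gamma^2$, and $m=\lceil L^6n/\epsilon\rceil$. Here all constants, including $C_0$, may depend on $\alpha$.

In both cases we aim for divergence $O(L\epsilon)$ and rescale $\epsilon$ at the end.

## 3 The Algorithm

### 3.1 Overview

If $S$ and $T$ are disjoint, the covariance matrix between $x_S$ and $x_T$ is $w\Delta_S\Delta_T^\top$. Power iteration finds its two directions without storing the matrix. Each direction gives a score that is correlated with the label, and the covariances of this score with the held-out attributes estimate the line through the centers.

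Five scalars remain: two points on each of two lines, and the weight. Matching the mean and the covariance of the scores leaves two, which we choose by maximum likelihood. In the bounded case, when the centers are far apart, we instead solve for the scalars and then improve the estimate of $p$.

### 3.2 Description of the algorithm

A *batch* consists of $m$ fresh examples, and $\bar x$, $\hat E$ and $\widehat{\mathrm{Cov}}$ refer to its empirical distribution. Given scales $\nu_i>0$, let $\tilde x_i=x_i/\sqrt{\nu_i}$. In the bounded case $\nu_i=1$.

**`DIRECTION`$(S,T)$.** Start from a standard Gaussian vector $u_S$. Draw $m$ fresh pairs $(x,x')$, and let $u_T$ be the unit vector along
$$\sum\langle u_S,\tilde x_S-\tilde x_S'\rangle\,(\tilde x_T-\tilde x'_T).$$
Then update $u_S$ from $u_T$ in the same way, on fresh pairs. After $L$ such double steps, return $u_S,u_T$. The *scores* are $f_S=\langle u_S,\tilde x_S\rangle$ and $f_T=\langle u_T,\tilde x_T\rangle$.

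**`SPLIT`.** Partition the attributes into $S,T$ uniformly at random and call `DIRECTION`. With probability $1/2$, stop. Otherwise let $i$ be the coordinate of $u_S$ of largest absolute value, replace $S$ by $\{i\}$ and $T$ by its complement, and call `DIRECTION` again.

Given a partition $S,T$, vectors $\bar x,h$ and a number $c$, let $Q_{a,b}$ be the model with weight $b/(a+b)$ and centers

$$\Big(\bar x_S+\frac ac\,h_S,\ \ \bar x_T+\frac1b\,h_T\Big)\qquad\text{and}\qquad\Big(\bar x_S-\frac bc\,h_S,\ \ \bar x_T-\frac1a\,h_T\Big).\tag{3}$$

Here $a$ and $b$ have the same sign. Since $Q_{-b,-a}=Q_{a,b}$, only positive values need to be searched.

There are four kinds of *trial*. Each lists some candidate models and returns the one with the largest likelihood on $m'=\lceil L^3n/\epsilon\rceil$ fresh examples. (Section 4.7 shows how to find it quickly.)

**`PRODUCT`.** The only candidate is $D_{\mathrm{round}(\bar x)}$.

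**`GENERAL`.**

1. Let $\hat\mu$ be the mean of a batch. Choose $\tau$ at random among the numbers $\rho2^j\le1$, $j\ge0$. Set $\nu_i=4(v(\hat\mu_i)+\tau)$. (Section 4.3 identifies the right $\tau$.)
2. Call `SPLIT`. On a new batch compute $\bar x$ and
$$h_S=\widehat{\mathrm{Cov}}(f_T,x_S),\qquad h_T=\widehat{\mathrm{Cov}}(f_S,x_T),\qquad c=\widehat{\mathrm{Cov}}(f_S,f_T).$$
3. List the models $Q_{a,b}$, with centers rounded, for $a,b$ in the grid of Lemma 4.4.

**`NEAR`.**

1. Call `SPLIT`. On a new batch compute $\bar x$ and $c=\widehat{\mathrm{Cov}}(f_S,f_T)$. Set $h=(cu_S,cu_T)$.
2. Call $(a,b)$ *admissible* if $a,b\in[e^{-L},8]$, $|c|/a\le 8$, $|c|/b\le8$, and the centers (3) lie in $[\alpha/2,1-\alpha/2]^n$. The admissible pairs form a rectangle. List the admissible $Q_{a,b}$ for which $\log a$ and $\log b$ are multiples of $\sqrt\epsilon/L$.

**`FAR`.**

1. Partition the attributes uniformly at random into $S_1,S_2,S_3$. Obtain $u_1,u_2$ from `DIRECTION`$(S_1,S_2)$ and $u_3$ from `DIRECTION`$(S_1,S_3)$. Give each $u_j$ a random sign.
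2. On a batch compute $\bar x$ and the central product moments $C_{12},C_{13},C_{23},C_{123}$ of the three scores. Define $\gamma'$ and $t_1'$ by
$$\frac{1-2\gamma'}{\sqrt{v(\gamma')}}=\frac{C_{123}}{\sqrt{C_{12}C_{13}C_{23}}},\qquad t_1'=\sqrt{\frac{C_{12}C_{13}}{C_{23}\,v(\gamma')}},$$
and define $t_2',t_3'$ symmetrically. Set $\Delta'=(t_1'u_1,t_2'u_2,t_3'u_3)$, $p'=\bar x+(1-\gamma')\Delta'$ and $q'=\bar x-\gamma'\Delta'$.
3. Let $\pi_i(x)$ be the posterior probability of label 1 in the model $P'=(p',q',\gamma')$, given all attributes except $i$. Take a new batch, let $\tilde E$ be the average over $m$ simulated examples from $D_{q'}$, and set
$$p_i''=\bar x_i+\frac{\widehat{\mathrm{Cov}}(x_i,\pi_i)}{\hat E\pi_i-\tilde E\pi_i}.\tag{4}$$
4. List the models $(p'',q',\gamma'')$ for which the log-odds of $\gamma''$ is a multiple of $\sqrt\epsilon$ in $[-L,L]$.

A trial returns the uniform distribution if one of its steps is undefined or, in `FAR`, if one of $p',q',p''$ leaves $[\alpha/2,1-\alpha/2]^n$.

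**`MAIN`.** In the general case use `PRODUCT` and `GENERAL`. In the bounded case use `PRODUCT`, `NEAR` and `FAR`. Run each $O(L\log(1/\delta))$ times, and output the returned model that has the largest likelihood on a final fresh sample.

## 4 Proof of learnability

For the current scales let $\tilde\Delta_i=\Delta_i/\sqrt{\nu_i}$, and let $i^*$ maximize $|\tilde\Delta_i|$. Define

$$R_S=\|\tilde\Delta_S\|^2,\qquad R=\|\tilde\Delta\|^2,\qquad r=R-\tilde\Delta_{i^*}^2,\qquad t_S=\langle u_S,\tilde\Delta_S\rangle.$$

Thus $t_S$ is the difference between the means of $f_S$ under the two components.

### 4.1 Finding the directions

The following lemma, proved in the Appendix, serves both cases.

**Lemma 4.1** *Suppose that $\nu_i\ge\max\{\tau,2v(\mu_i)\}$ for all $i$, where $\tau>0$. For disjoint $S,T$ put $N_S=n+\sqrt{nR_S/\tau}$, define $N_T$ likewise, and let*

$$\kappa^2=\frac{1}{\gamma^2R_SR_T}\left[\frac{L^2\big(N_T(1+\gamma R_S)+N_S(1+\gamma R_T)\big)}{m}+\frac{L^3(N_S+L/\tau)(N_T+L/\tau)}{m^2}\right].$$

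*If $\kappa$ is below a small absolute constant, then with good probability the outputs of `DIRECTION` make angles $O(\kappa+e^{-L})$ with the lines spanned by $\tilde\Delta_S$ and $\tilde\Delta_T$.*

In the bounded case we take $\tau=1$. Then $N_S,N_T\le2n$, and

$$\kappa^2\lesssim\frac{\eta^2(1+\gamma R)}{R_SR_T},\qquad\text{where}\quad\eta=\frac{\sqrt\epsilon}{\gamma L^2}\le\frac1{L^2}.\tag{5}$$

### 4.2 Splitting the attributes

Call a partition *even* if $R_S\ge R/5$ and $r/4\le R_T\le r$. Call it *good* if it is even and, in addition, $r\ge R/100$ or $|S|=1$.

**Lemma 4.2** *Suppose that the scales satisfy the hypothesis of Lemma 4.1, and that $\kappa\lesssim1/L$ for every even partition. With probability at least $1/10$, `SPLIT` ends with a good partition for which the conclusion of Lemma 4.1 holds. In particular, $t_S^2\asymp R_S$ and $t_T^2\asymp R_T$.*

**Proof:** Lemma 4.1 of [FM99] states that a random partition of nonnegative numbers gives each side at least a quarter of their sum excluding the largest, with probability at least $1/2$. By symmetry, with probability at least $1/4$ we have $R_S,R_T\ge r/4$ and $i^*\in S$. Such a partition is even. If $r\ge R/100$ it is good, and `SPLIT` keeps it with probability $1/2$.

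Otherwise $\tilde\Delta_{i^*}^2\ge0.99R_S$, so by Lemma 4.1 the largest coordinate of $u_S$ is $i^*$ with good probability. With probability $1/2$, `SPLIT` then moves to $S=\{i^*\}$, which is good. Apply Lemma 4.1 again. $\square$

### 4.3 Choosing the scale $\tau$

This section and the next concern the general case. By Bernstein's inequality, with good probability $|\hat\mu_i-\mu_i|\le(v(\mu_i)+\rho)/2$ for all $i$. Then, for every allowed $\tau$,

$$2(v(\mu_i)+\tau)\le\nu_i\le6(v(\mu_i)+\tau).\tag{6}$$

Regard $r$ as a function of $\tau$. We have $r(\tau)\le n/(4\tau)$ and $r(\tau/2)\le2r(\tau)$. Let $\tau^*$ be the smallest allowed value with $r(\tau)\le n\tau$, which exists by the first inequality. The trial picks it with probability at least $1/L$. From now on $\tau=\tau^*$, and we set

$$\sigma=\gamma n\tau.$$

If $\sigma>\epsilon$, then $\tau>\rho$, and minimality gives

$$n\tau/4\le r\le n\tau.\tag{7}$$

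In that case we also have $\gamma>\epsilon/n$.

Let $H_i=\ell(\mu_i,\Delta_i)$. If $v(\mu_i)+|\Delta_i|\ge\tau$, then $H_i\le2\Delta_i^2/(v(\mu_i)+|\Delta_i|)\lesssim\tilde\Delta_i^2$ by (6). Otherwise $H_i\le\tau$. Hence

$$H_i\lesssim\tilde\Delta_i^2+\tau.\tag{8}$$

**Lemma 4.3** *If (6) holds and $\sigma\le\epsilon$, then $KL(P\|D_\mu)\lesssim L\epsilon$.*

**Proof:** Order the attributes with $i^*$ first. The chain rule and conditional independence give $KL(P\|D_\mu)\le\sum_{i\ne i^*}I(x_i;z)$. If $\gamma<\rho$, each term is at most the entropy of $z$, which is $O(L\rho)$.

Otherwise write $I(x_i;z)=\gamma KL(p_i\|\mu_i)+(1-\gamma)KL(q_i\|\mu_i)$. The two likelihood ratios are at most $1/\gamma$ and $2$. By (1),
$$I(x_i;z)\lesssim L\gamma\,\ell(\mu_i,\Delta_i)+\ell(\mu_i,\gamma\Delta_i)\lesssim L\gamma H_i.$$
By (8) the sum is $O(L\gamma(r+n\tau))=O(L\sigma)$. $\square$

### 4.4 Choosing the candidate models

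The grid is constructed in the Appendix.

**Lemma 4.4** *In time $\tilde O(n^{3/2}/\sqrt\epsilon)$ one can compute a grid of $O(L\sqrt{n/\epsilon})$ numbers with the following property. Every $a\in[e^{-L},e^L]$ can be moved to a grid point so that $\log a$ changes by at most $\sqrt\epsilon$, and each of the vectors $\mathrm{round}(\bar x_S\pm ah_S/c)$ and $\mathrm{round}(\bar x_T\pm h_T/a)$ moves by at most $\sqrt\epsilon$ in the metric $d$.*

We now show that the list contains an accurate model. The right values of $a,b$ depend on the labels of the batch, which only the analysis uses.

**Lemma 4.5** *Suppose that (6) holds, $\tau=\tau^*$ and $\sigma>\epsilon$. With probability $\Omega(1)$, `GENERAL` lists a model $Q$ with $KL(P\|Q)\lesssim L\epsilon$.*

**Proof:** *The scores.* For an even partition, (7) gives $R_S,R_T\gtrsim n\tau$. Hence $N_S\lesssim R_S/\tau$, and
$$\frac{N_S}{\gamma R_S}\lesssim\frac n\epsilon,\qquad\frac{1+\gamma R_S}{\gamma R_S}\lesssim\frac1\epsilon,\qquad\frac{1/\tau}{\gamma R_S}\lesssim\frac n{\epsilon^2}.$$
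The same holds for $T$, so $\kappa^2\lesssim L^{-4}$. We condition on the conclusion of Lemma 4.2. Then $\gamma t_S^2\gtrsim\sigma$ and $\gamma t_T^2\gtrsim\sigma$.

Both $v(p_i)$ and $v(q_i)$ are at most $v(\mu_i)+|\Delta_i|$, and their weighted average is at most $v(\mu_i)$. Therefore
$$\mathrm{Var}(f_S\mid z)\le1+\sqrt{R_S/\tau}\lesssim\sqrt{R_S/\tau},\qquad E\,\mathrm{Var}(f_S\mid z)\le1.\tag{9}$$

Let $\hat\gamma$ be the fraction of the batch with label 1. Let $\bar f^1,\bar f^0$ be the means of $f_S$ in the two classes, and put $\hat t_S=\bar f^1-\bar f^0$. Let $\mathcal E_S$ be the event that
$$|\hat\gamma-\gamma|\lesssim\sqrt{\gamma/m},\qquad|\hat t_S-t_S|\le|t_S|/2,\qquad\hat E(f_S-\bar f^z)^2\lesssim1.$$
The first condition implies $\hat\gamma\asymp\gamma$ and $1-\hat\gamma\asymp1$. Given such labels, (9) bounds the variance of $\hat t_S/t_S$ by $O(n/(m\sigma))$. So $\mathcal E_S$ has good probability. It depends only on the labels and the attributes in $S$. Define $\hat t_T$ and $\mathcal E_T$ in the same way.

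The difference $c-v(\hat\gamma)\hat t_S\hat t_T$ is the empirical within-class covariance of the scores. They are independent given the labels, so by (9) its second moment is $O(\sqrt{R_SR_T}/(\tau m))$. On $\mathcal E_S\cap\mathcal E_T$ we have $v(\hat\gamma)|\hat t_S\hat t_T|\asymp\gamma\sqrt{R_SR_T}$. The relative error is thus $O(\sqrt{n/m}/\sigma)$ with good probability, and then
$$\frac{v(\hat\gamma)\hat t_S\hat t_T}{c}=1+\beta,\qquad|\beta|\le\epsilon/\sigma<1.\tag{10}$$

Let $\mathcal E$ be the intersection of these events. Choose $a=(1-\hat\gamma)\hat t_S$ and $b=\hat\gamma\hat t_S$. On $\mathcal E$ their absolute values lie in $[e^{-L},e^L]$. The model $Q_{a,b}$ has weight $\hat\gamma$. Denote its centers, before rounding, by $p',q'$.

*Attributes in $T$.* For $i\in T$, (3) gives $p_i'=\hat p_i$ and $q_i'=\hat q_i$, where
$$\hat p_i=\hat E[\varphi x_i],\qquad\hat q_i=\hat E[\psi x_i],\qquad\varphi=\frac{f_S-\bar f^0}{\hat\gamma\hat t_S},\qquad\psi=\frac{\bar f^1-f_S}{(1-\hat\gamma)\hat t_S}.$$
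We have $\hat E[\varphi z]=\hat E[\psi(1-z)]=1$ and $\hat E[\varphi(1-z)]=\hat E[\psi z]=0$. So, given the labels and the attributes in $S$, the estimates are unbiased for $p_i$ and $q_i$. On $\mathcal E_S$,
$$\hat E[\varphi^2z]\lesssim\frac1{\gamma\epsilon},\quad\hat E[\varphi^2(1-z)]\lesssim\frac1{\gamma\sigma},\quad\hat E[\psi^2(1-z)]\lesssim\frac1\epsilon,\quad\hat E[\psi^2z]\lesssim\frac\gamma\sigma.$$
Computing the conditional variances, we get
$$E[(\hat p_i-p_i)^2\mathbf 1_{\mathcal E}]\lesssim\frac1{\gamma m}\Big(\frac{v(p_i)}\epsilon+\frac{v(q_i)}\sigma\Big),\qquad E[(\hat q_i-q_i)^2\mathbf 1_{\mathcal E}]\lesssim\frac1m\Big(\frac{v(q_i)}\epsilon+\frac{\gamma v(p_i)}\sigma\Big).\tag{11}$$

*Attributes in $S$.* If $S=\{i\}$, then $f_S$ is a multiple of $x_i$, and (3) makes $p_i',q_i'$ exactly the two class means of $x_i$. This attribute then contributes $O(1/m)$ to (12) below.

Otherwise $R\lesssim n\tau$, because the partition is good. Define $\hat p_i,\hat q_i$ for $i\in S$ as above, using $f_T$. They satisfy (11), and by (3) and (10),
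$$p_i'=\hat p_i+\beta(1-\hat\gamma)(\hat p_i-\hat q_i),\qquad q_i'=\hat q_i-\beta\hat\gamma(\hat p_i-\hat q_i).$$
Since $\beta^2\le\epsilon/\sigma$, the errors $p_i'-p_i$ and $q_i'-q_i$ also satisfy (11), apart from the added terms $\beta(1-\hat\gamma)\Delta_i$ and $-\beta\hat\gamma\Delta_i$.

*Summing the errors.* If $|\Delta_i|\le\min\{v(p_i),v(q_i)\}$, then $v(p_i),v(q_i),v(\mu_i)$ are within a factor 2 of each other. Otherwise all three are at most $2|\Delta_i|$, and $H_i\asymp|\Delta_i|$. In both situations (11) and the properties of $\ell$ give
$$E\Big[\big(\gamma\,\ell(p_i,p_i'-p_i)+\ell(q_i,q_i'-q_i)\big)\mathbf 1_{\mathcal E}\Big]\lesssim\frac1{m\epsilon}+\sqrt{\frac{\gamma H_i}{\sigma m}}+\frac\epsilon\sigma\,\gamma H_i.\tag{12}$$
We apply this on $T$ if $|S|=1$, and on all attributes otherwise. Over this range $\sum\gamma H_i\lesssim\sigma$ by (8). By Cauchy-Schwarz the total is
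$$O\big(n/(m\epsilon)+\sqrt{n/m}+\epsilon\big)=O(\epsilon).$$

Apply Markov's inequality and (2), and move $a,b$ to the grid. We obtain a listed model $Q=(p'',q'',\gamma'')$ with $\gamma\,d(p,p'')^2+d(q,q'')^2\lesssim\epsilon$ and $KL(\gamma\|\gamma'')\lesssim\epsilon$. Revealing the label can only increase the divergence, so by (2),
$$KL(P\|Q)\le KL(\gamma\|\gamma'')+\gamma KL(D_p\|D_{p''})+(1-\gamma)KL(D_q\|D_{q''})\lesssim L\epsilon.\qquad\square$$

### 4.5 Centers that are near each other

This section and the next concern the bounded case, where $R=\|\Delta\|^2$. We can no longer afford to reveal the label. Instead we use the fact that errors in the two centers partly cancel.

**Lemma 4.6** *Let $R\le48$. Let $Q$ be a model with mean $\mu'$, difference of centers $\Delta'$ and weight $\gamma'$. Suppose that its centers lie in $[\alpha/2,1-\alpha/2]^n$ and that $\|\mu'-\mu\|,\|\Delta'\|\lesssim1$. Then*
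$$KL(P\|Q)\lesssim\|\mu'-\mu\|^2+(\gamma'-\gamma)^2+\gamma^2\big(R+\|\Delta'-\Delta\|^2\big)\|\Delta'-\Delta\|^2.$$

**Proof:** Let $\chi_i=(x_i-\mu_i)/v(\mu_i)$ and $F(y)=\prod_i(1+y_i\chi_i)$, so that $F(y)=D_{\mu+y}/D_\mu$. Under $D_\mu$ the $\chi_i$ are independent, bounded and centered. Hence $E_\mu|F(y)|^4\le e^{O(\|y\|^2)}$ for every complex $y$. By Cauchy's estimates, the first two derivatives of $F$, as a map into $L^4(D_\mu)$, have norm $O(1)$ on any ball of constant radius.

Put
$$G(e,\Delta,\gamma)=\gamma F(e+(1-\gamma)\Delta)+(1-\gamma)F(e-\gamma\Delta).$$
Then $P/D_\mu=G(0,\Delta,\gamma)$ and $Q/D_\mu=G(\mu'-\mu,\Delta',\gamma')$. The derivatives of $G$ in $e$ and $\gamma$ are $O(1)$. Its derivative in $\Delta$ is $w[F'(e+(1-\gamma)\Delta)-F'(e-\gamma\Delta)]$, which has norm $O(\gamma\|\Delta\|)$. Changing first $\Delta$, and then $e$ and $\gamma$, shows that $\|(P-Q)/D_\mu\|_4^2$ obeys the stated bound.

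Finally, $E_\mu(1+y_i\chi_i)^{-2}\le1+O(y_i^2)$ whenever $\mu_i+y_i\in[\alpha/2,1-\alpha/2]$. By convexity, $\|D_\mu/Q\|_2\lesssim1$. Now (1) and Cauchy-Schwarz give $KL(P\|Q)\le\|(P-Q)/D_\mu\|_4^2\,\|D_\mu/Q\|_2$. $\square$

**Lemma 4.7** *Let $R\le48$. Either $KL(P\|D_\mu)\lesssim\epsilon$, or with probability $\Omega(1)$ `NEAR` lists a model $Q$ with $KL(P\|Q)\lesssim\epsilon$.*

**Proof:** Suppose that $\gamma^2Rr\le\epsilon$. Keep $\mu$ and $\gamma$, and set all coordinates of $\Delta$ except $i^*$ to zero. The resulting model equals $D_\mu$, and Lemma 4.6 gives the first alternative.

Otherwise (5) gives $\kappa^2\lesssim\eta^2/(Rr)\le L^{-4}$ for even partitions, and we condition on the conclusion of Lemma 4.2. Then $\|\Delta_T-t_Tu_T\|^2\lesssim\eta^2/R$. The same bound holds on $S$, since either $R\lesssim r$, or $|S|=1$ and the error is zero. The centered scores have fourth moments $O(1)$. So with good probability $|c-wt_St_T|\lesssim m^{-1/2}$ and $\|\bar x-\mu\|^2\lesssim n/m$.

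Take $a=(1-\gamma)t_S$ and $b=\gamma t_S$. The model $Q_{a,b}$ has weight $\gamma$, mean $\bar x$ and difference $\Delta'=(t_Su_S,\ cu_T/(wt_S))$. Thus
$$\|\Delta'-\Delta\|^2\lesssim\frac{\eta^2}R+\frac1{m\gamma^2R}\lesssim\frac{\eta^2}R\le\frac r{L^4}.$$
Moving $a,b$ to the grid preserves the mean, and multiplies the weight and each half of $\Delta'$ by $1+O(\sqrt\epsilon/L)$. The resulting centers are within $O(1/L)$ of $p,q$. Since also $\sqrt\epsilon\le R\le48$, the grid point is admissible, after the exchange $(a,b)\mapsto(-b,-a)$ if $t_S<0$. Lemma 4.6 bounds its divergence by $O(n/m+\epsilon+\gamma^2\eta^2)=O(\epsilon)$. $\square$

### 4.6 Centers that are far apart

We need to compare expectations under two nearby product distributions.

**Lemma 4.8** *Let $y,y'\in[\alpha/2,1-\alpha/2]^n$ with $\|y'-y\|\le L^{-1/2}$, and let $W=D_{y'}/D_y-1$. For every function $0\le g\le1$ and $j\in\{1,2\}$,*
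$$E_y[g|W|^j]\lesssim(\sqrt L\,\|y'-y\|)^j\,(E_yg+e^{-L}).$$

**Proof:** Under $D_y$, the variable $\Lambda=\log(1+W)$ is a sum of independent terms of size $O(|y_i'-y_i|)$, and its mean is $O(\|y'-y\|^2)$. Hoeffding's lemma gives $\|\Lambda\|_{4L}\lesssim\sqrt L\|y'-y\|$ and $\|e^{|\Lambda|}\|_{4L}\lesssim1$. As $|W|\le|\Lambda|e^{|\Lambda|}$, we get $\|W\|_{2L}\lesssim\sqrt L\|y'-y\|$. Apply Hölder's inequality and the bound $(E_yg)^{1-1/L}\lesssim E_yg+e^{-L}$. $\square$

In the next proof one quantity, $V$, controls both the accuracy of (4) and the effect of an error in $p$ on the mixture. It cancels from the final bound.

**Lemma 4.9** *Let $R>48$. With probability $\Omega(1)$, `FAR` lists a model $Q$ with $KL(P\|Q)\lesssim\epsilon$.*

**Proof:** *The initial model.* Each $R_{S_j}$ has mean $R/3$ and variance at most $2R/9$. By Chebyshev's inequality, all three are at least $R/6$ with probability at least $1/2$. Then (5) gives $\kappa^2\lesssim\eta^2/R$. Writing $t_j=t_{S_j}$, Lemma 4.1 yields $\|\Delta_{S_j}-t_ju_j\|\lesssim\eta$. With probability $1/8$ all three $t_j$ are positive, so that $t_j\asymp\sqrt R$.

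The population values of $C_{jk}$ and $C_{123}$ are $wt_jt_k$ and $w(1-2\gamma)t_1t_2t_3$. The centered scores have sixth moments $O(R^3)$. So with good probability the errors are $O(R/\sqrt m)$ and $O(R^{3/2}/\sqrt m)$. Put $\eta'=1/(\gamma\sqrt m)\le\eta/\sqrt R$. Each $C_{jk}$ has relative error $O(\eta')$, and
$$\frac{1-2\gamma'}{\sqrt{v(\gamma')}}=\frac{1-2\gamma+O(\eta')}{\sqrt w}.$$
As a function of $s=\log\frac{1-\gamma}\gamma$, the quantity $(1-2\gamma)/\sqrt w$ is $2\sinh(s/2)$, whose derivative is $1/(2\sqrt w)$. So the error in $s$ is $O(\eta')$. It follows that $\gamma'$, $1-\gamma'$ and the $t_j'$ have relative error $O(\eta')$. Also $\|\bar x-\mu\|\lesssim\sqrt{n/m}\le\gamma\eta$ with good probability. Therefore
$$\|p'-p\|\lesssim\eta,\qquad\|q'-q\|\lesssim\gamma\eta=\sqrt\epsilon/L^2.\tag{13}$$

*The posteriors.* Let $\pi$ be the posterior under $P'$ given all attributes, and define
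$$V=E_{P'}\pi^2=\gamma'E_{p'}\pi.$$
Then $V\ge\gamma'^2\gtrsim\epsilon$. One attribute changes the odds by a bounded factor, so $\pi_i\asymp\pi$ pointwise.

Let $A,B$ be the marginals of $D_{p'},D_{q'}$ on the attributes other than $i$. Since $\mathrm{Hel}^2(y,y')\ge(y-y')^2$ for a bit, (13) gives $\sum\sqrt{AB}\le e^{-R/4}$. By Cauchy-Schwarz,
$$E_{p'}\pi_i-E_{q'}\pi_i=v(\gamma')\sum\frac{(A-B)^2}{\gamma'A+(1-\gamma')B}\ge v(\gamma')\Big(\sum|A-B|\Big)^2\gtrsim\gamma.$$
Since $E_{P'}\pi_i=\gamma'$, it follows that $E_{q'}\pi_i\le\gamma'$. Hence the displayed difference is of the same order as $E_{p'}\pi_i\asymp V/\gamma$. We also have $E_{q'}\pi_i\lesssim\sum\sqrt{AB}\le e^{-R/4}$.

Lemma 4.8 and (13) transfer these bounds to the target:
$$G_i:=E_p\pi_i-E_q\pi_i\asymp V/\gamma,\qquad E_P\pi_i^2\lesssim V,$$
$$|E_q\pi_i-E_{q'}\pi_i|\lesssim\sqrt{\epsilon/L^3}\,\big(\min\{\gamma,e^{-R/4}\}+e^{-L}\big).$$
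Considering $R\le L$ and $R>L$ separately, and using $R\le n$, the last bound implies
$$R\,(E_q\pi_i-E_{q'}\pi_i)^2\lesssim\epsilon\gamma^2/L^2\lesssim\epsilon V/L^2.\tag{14}$$

*The correction.* Given the label, $x_i$ and $\pi_i$ are independent. Hence $\mathrm{Cov}_P(x_i,\pi_i)=w\Delta_iG_i$, while $E_P\pi_i-E_q\pi_i=\gamma G_i\asymp V$. This gives the identity
$$p_i=\mu_i+\frac{\mathrm{Cov}_P(x_i,\pi_i)}{E_P\pi_i-E_q\pi_i},$$
of which (4) is an estimate.

The numerator in (4) equals $\hat E[(x_i-\mu_i)\pi_i]-(\bar x_i-\mu_i)\hat E\pi_i$. Since $E_P\pi_i^2$ and $E_{q'}\pi_i^2$ are $O(V)$, the sampling errors of the numerator and the denominator have second moments $O(V/m)$. With good probability their squares sum, over all $i$, to $O(\epsilon V/L^6)$. The denominator also has a bias, bounded by (14). As $\epsilon\lesssim V$, every denominator is $\asymp V$.

The error in the ratio is therefore $O(1/V)$ times the sum of the numerator's error and $|\Delta_i|$ times the denominator's error. Summing squares,
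$$\|p''-p\|^2\lesssim\frac nm+\frac{\epsilon V/L^2}{V^2}\lesssim\frac\epsilon{L^2V}\lesssim\frac1{L^2}.\tag{15}$$

*The divergence.* Let $Q=(p'',q',\gamma'')$ be the listed model whose log-odds is nearest to that of $\gamma$. Write
$$P-Q=\gamma(D_p-D_{p''})+(1-\gamma)(D_q-D_{q'})+(\gamma-\gamma'')(D_{p''}-D_{q'}).$$
By (1) it suffices to bound $\sum(\cdot)^2/Q$ for each term. The third gives $O((\gamma-\gamma'')^2/\gamma)=O(\epsilon)$. The second gives $O(L\|q-q'\|^2)=O(\epsilon)$ by Lemma 4.8.

For the first term, let $\pi''=\gamma''D_{p''}/Q$. We have $\pi''\lesssim\pi\max\{1,D_{p''}/D_{p'}\}$, so Lemma 4.8 gives
$$\gamma E_{p''}\pi''\lesssim\gamma E_{p'}\big[\pi\max\{1,D_{p''}/D_{p'}\}^2\big]\lesssim V.$$
By Lemma 4.8 again and (15), the first term contributes at most a constant times
$$\gamma E_{p''}\big[\pi''(D_p/D_{p''}-1)^2\big]\lesssim L\,\|p-p''\|^2\,V\lesssim\epsilon.\qquad\square$$

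### 4.7 Maximum Likelihood

Every candidate gives each point probability at least $e^{-nL}$. The next lemma, a standard kind of bound, shows that $\tilde O(n/\epsilon)$ examples therefore suffice for selection. The one after it shows that selection is fast. Both are proved in the Appendix.

**Lemma 4.10** *Let $\mathcal Q$ be a finite family of distributions with $Q(x)\ge e^{-B}$ for all $x$. Draw at least $2(B+2)\log(2|\mathcal Q|/\delta)/\epsilon$ examples from $P$. With probability $1-\delta$, every $\hat Q\in\mathcal Q$ whose average log-likelihood is within $\epsilon$ of the largest satisfies*
$$KL(P\|\hat Q)\le3\min_{Q\in\mathcal Q}KL(P\|Q)+6\epsilon.$$

**Lemma 4.11** *The average log-likelihoods of all the candidates of a trial can be computed to within $\epsilon/2$ in one pass over the $m'$ examples. For `GENERAL` this takes time $\tilde O(n^2/\epsilon^2)$ and space $\tilde O(n/\epsilon)$. For `NEAR` and `FAR` it takes time $\tilde O(n^2/\epsilon)$ and working space $\tilde O(n)$. For `NEAR`, the accuracy holds with good probability whenever $R\le48$ and $\|\bar x-\mu\|\le\alpha/2$.*

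### 4.8 Putting it all together

**Theorem 4.12** *Let $P=(p,q,\gamma)$, with $\gamma\le1/2$, be a mixture of two product distributions over $\{0,1\}^n$. With probability $1-\delta$, `MAIN` outputs a mixture $Q$ of two product distributions with $KL(P\|Q)\le\epsilon$. It makes one pass over $M$ examples and runs in time $\tilde O(nM)$, where $M$ is as follows.*

*(a) With no assumption on $P$, $M=\tilde O(n/\epsilon^2)$.*

*(b) If $p,q\in[\alpha,1-\alpha]^n$ for a constant $\alpha>0$, and the algorithm is given a number $0\le\gamma_0\le\gamma$, then*
$$M=\tilde O\Big(\frac n\epsilon+\frac n{\max\{\gamma_0,\epsilon\}^2}\Big).$$

*The algorithm stores $\tilde O(n/\epsilon)$ numbers, and only $\tilde O(n)$ in (b) when $\gamma_0>\epsilon$.*

**Proof:** We first show that some trial lists an accurate model. We have $KL(P\|D_y)=KL(P\|D_\mu)+KL(D_\mu\|D_y)$ and $E\,\ell(\mu_i,\bar x_i-\mu_i)\le1/m$. By (2), the candidate of `PRODUCT` has divergence $KL(P\|D_\mu)+O(L\epsilon)$ with good probability. This suffices if $KL(P\|D_\mu)\lesssim L\epsilon$.

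Otherwise, in the general case, Lemma 4.3 shows that $\sigma>\epsilon$ whenever (6) holds, and Lemma 4.5 applies as soon as the trial picks $\tau^*$. In the bounded case Lemma 4.7 or Lemma 4.9 applies. So one kind of trial lists a model of divergence $O(L\epsilon)$ with probability $\Omega(1/L)$.

Each list has $e^{O(L)}$ members. By Lemmas 4.10 and 4.11, that trial also returns a model of divergence $O(L\epsilon)$ with probability $\Omega(1/L)$. With probability $1-\delta/2$, one of its repetitions succeeds. By Lemma 4.10, a final sample of $\tilde O(n/\epsilon)$ examples then selects a model of divergence $O(L\epsilon)$, except with probability $\delta/2$.

Each trial uses $O(L)$ batches. All batch statistics are running sums that take $O(n)$ time per example and $O(n)$ space. This includes (4), since each $\pi_i$ is obtained by removing one factor from the full likelihood ratio. Together with Lemma 4.11, this gives $\tilde O(m)$ examples, time $\tilde O(nm)$, and the stated space.

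Finally, divide $\epsilon$ by a suitable multiple of $\log(n/\epsilon)$. The general case proves (a), and also (b) when $\gamma_0\le\epsilon$. When $\gamma_0>\epsilon$, run the bounded case with the smaller of the rescaled accuracy and $\gamma_0^2$. It uses $\tilde O(n/\epsilon+n/\gamma_0^2)$ examples. $\square$

## 5 A lower bound

It is classical that $\Omega(n/\epsilon)$ examples are needed even for one product distribution with biases near $1/2$. Without a time bound, about this many also suffice for mixtures. Indeed, for any finite family $\mathcal Q$, the estimator of Yang and Barron [YB99], which mixes the members of $\mathcal Q$, has expected divergence at most $\min_{Q\in\mathcal Q}KL(P\|Q)+(\log|\mathcal Q|)/M$ from $M$ examples. A grid over all models has $\log|\mathcal Q|=\tilde O(n)$. So any obstacle behind the second term of Theorem 4.12(b) is not statistical, at least when an arbitrary distribution may be output.

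Let $U$ be the uniform distribution. Let $\gamma\le1/2$, $\lambda=8\log(16/\gamma)$, $n\ge4\lambda$ and $\theta=\sqrt{\lambda/n}$. For $\xi\in\{-1,1\}^n$, let $P_\xi=(p,q,\gamma)$, where
$$2p_i-1=\theta\xi_i,\qquad2q_i-1=-\frac\gamma{1-\gamma}\,\theta\xi_i.$$
All biases lie in $[1/4,3/4]$. A *null* sample consists of $M$ examples from $U$. A *planted* sample consists of $M$ examples from $P_\xi$, for one uniformly random $\xi$.

**Theorem 5.1** *(a) If $\gamma\ge25\epsilon$, a polynomial-time algorithm that learns $U$ and every $P_\xi$ to divergence $\epsilon$ from $M$ examples, with probability $0.99$, yields a polynomial-time test that distinguishes null from planted samples with probability $0.98$.*

*(b) Let $k\ge4$ and $M\le n/(8k^2\lambda^2\gamma^2)$. Every polynomial $F$ of degree at most $n/(k\lambda)^2$ in the bits of the sample satisfies*
$$|E_{\rm planted}F-E_{\rm null}F|\le\frac3k\sqrt{\mathrm{Var}_{\rm null}F}.$$

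**Proof:** (a) Let $s_i=2x_i-1$. By Hoeffding's inequality, the event $\langle\xi,s\rangle\ge\theta n/2$ has probability at most $\gamma/16$ under $U$, and at least $31\gamma/32$ under $P_\xi$. Hence $\mathrm{Hel}(P_\xi,U)\ge0.7\sqrt\gamma\ge3.5\sqrt\epsilon$.

By (1), a successful output $Q$ has $\mathrm{Hel}^2(Q,U)\le\epsilon$ in the null case and $\mathrm{Hel}^2(Q,U)\ge6\epsilon$ in the planted case. Now $\mathrm{Hel}^2(Q,U)=2-2E_U\sqrt{Q/U}$, and $\sqrt{Q/U}$ has variance at most 1. So $O(1/\epsilon^2)$ simulated uniform points tell the cases apart.

(b) Let $\zeta$ equal 1 with probability $\gamma$ and $-\gamma/(1-\gamma)$ otherwise. Then
$$E_{P_\xi}\prod_{i\in I}s_i=E[\zeta^{|I|}]\,\theta^{|I|}\prod_{i\in I}\xi_i.$$
Here $E\zeta=0$, and $|E\zeta^j|\le2\gamma$ for $j\ge2$.

The parities of the sample are indexed by tuples $(I_1,\dots,I_M)$ and form an orthonormal basis under the null distribution. Let $W_D$ be the sum of their squared planted means, over tuples of total size $D$. A mean vanishes unless each attribute occurs an even number of times, so $D$ is even. The number of such tuples with given sizes is at most
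$$\frac{E(\sum_i\xi_i)^D}{\prod_j|I_j|!}\le\frac{(Dn)^{D/2}}{\prod_j|I_j|!}.$$
Thus $W_D$ is at most $\theta^{2D}(Dn)^{D/2}$ times the coefficient of $t^D$ in $(1+4\gamma^2(e^t-1-t))^M$. For any $0<t\le1$ this gives
$$W_D\le\Big(\frac{\lambda\sqrt{D/n}}t\Big)^De^{4M\gamma^2t^2}.$$
For $1\le D\le n/(k\lambda)^2$, take $t=k\lambda\sqrt{D/n}$. Then $W_D\le(2/k)^D$, and the sum over even $D\ge2$ is at most $9/k^2$. Cauchy-Schwarz completes the proof. $\square$

Take $\gamma=\max\{\gamma_0,25\epsilon\}$, with $\epsilon\le1/50$ and $n\ge\epsilon^{-\Omega(1)}$. If the sample is smaller than $n/\max\{\gamma_0,\epsilon\}^2$ by a polylogarithmic factor, then polynomials of degree up to $n/\mathrm{polylog}(n)$ have vanishing advantage. If efficient tests for this problem do no better, as the low-degree method predicts, then both sample sizes in Theorem 4.12 are optimal for polynomial-time algorithms, up to logarithmic factors.

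## A Proofs

**Proof of Lemma 4.1:** Let $Y=\frac12(\tilde x_S-\tilde x_S')(\tilde x_T-\tilde x_T')^\top$, so that $EY=w\tilde\Delta_S\tilde\Delta_T^\top$. Each step of `DIRECTION` multiplies by an average $\bar Y$ of $m$ fresh copies of $Y$, or by its transpose.

Theorem I of [Tro15] implies the following. For independent centered matrices $X_j$ with at most $n$ rows and columns, and with sum $X$,
$$E\|X\|^2\lesssim\log n\cdot\max\{\|EXX^\top\|,\|EX^\top X\|\}+\log^2n\cdot E\max_j\|X_j\|^2.$$

Given the two labels, $\Pr[x_i\ne x_i']\le2(2v(\mu_i)+|\Delta_i|)$. So $\|\tilde x_T-\tilde x_T'\|^2$ is conditionally a sum of independent terms in $[0,1/\tau]$, with mean at most $2N_T$. It is also conditionally independent of the attributes in $S$. For a unit vector $u$ we get
$$u^\top E[YY^\top]u\le N_T\,\mathrm{Var}\langle u,\tilde x_S\rangle\le N_T(1+\gamma R_S),$$
and symmetrically for $Y^\top Y$.

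By a Chernoff bound, the maximum of $\|\tilde x_T-\tilde x_T'\|^2$ over $m$ pairs has second moment $O((N_T+L/\tau)^2)$. By Cauchy-Schwarz, $E\max_j\|Y_j\|^2\lesssim(N_S+L/\tau)(N_T+L/\tau)$. Centering affects these bounds only by constants. Hence $E\|\bar Y-EY\|^2\lesssim\kappa^2\|EY\|^2/L$. With good probability, all $2L$ steps satisfy $\|\bar Y-EY\|\le\kappa'\|EY\|$, where $\kappa'=O(\kappa)\le1/20$.

Fix such matrices and normalize $\|EY\|=1$. Let $e_S,e_T$ be the unit vectors along $\tilde\Delta_S,\tilde\Delta_T$. Consider a unit vector whose component along the true direction is at least $0.9$. Its image under one step has component at least $0.85$ along the next true direction, and at most $\kappa'$ orthogonal to it. By induction, the product $\Pi$ of the first $j$ steps satisfies $\|\Pi e_S\|\ge0.85^j$, and $\Pi e_S$ makes an angle $O(\kappa')$ with the true direction.

Let $g$ be the Gaussian starting vector, which is independent of $\Pi$. The component of $\Pi g$ along $\Pi e_S$ is Gaussian with standard deviation at least $\|\Pi e_S\|$. So with good probability $\|\Pi g\|\gtrsim\|\Pi e_S\|$ and $\|g\|\lesssim\sqrt n$. Each step has top two singular values at most $1.05$ and $0.05$, so it multiplies areas by at most $0.0525$. Therefore
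$$\sin\angle(\Pi g,\Pi e_S)\lesssim\sqrt n\,(0.0525/0.85^2)^j\le e^{-L}$$
for $j\in\{2L-1,2L\}$. These two values of $j$ give the two outputs. $\square$

**Proof of Lemma 4.4:** Consider the curve, parametrized by $\log a\in[-L,L]$, whose coordinates are $\log a$ and the pairs $(\sqrt y,\sqrt{1-y})$ for all entries $y$ of the four rounded vectors.

While an entry is not clipped, its derivative satisfies $|\dot y|=|y-\bar x_i|\le1$. It contributes $\dot y^2/(4v(y))\le|\dot y|/(4v(y))$ to the squared speed. Since $y$ is monotone, the integral of this contribution is at most $\int_\rho^{1-\rho}dy/(4v(y))\lesssim L$. By Cauchy-Schwarz, the curve has length $O(L\sqrt n)$.

All coordinates are monotone, so the distance from a point of the curve increases as we move forward from it. The speed is $O(\sqrt{n/\rho})$. Hence $O(L)$ bisection steps, each costing $O(n)$, find a next point at distance between $\sqrt\epsilon/2$ and $\sqrt\epsilon$, or reach the end. These points form the grid. $\square$

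**Proof of Lemma 4.10:** Fix $Q$. Let $Y=\log(P(x)/Q(x))\le B$ and $K=EY=KL(P\|Q)$. Put $\phi(y)=e^{-y}-1+y$. Since $Ee^{-Y}\le1$, we have $E\phi(Y)\le K$.

For $|t|=1/(2B+4)$ and $y\le B$ we claim that
$$e^{ty}-1-ty\le t^2(B+2)\phi(y).$$
For $y<0$ this follows by comparing power series. For $0\le y\le B$ the left side is at most $t^2y^2$, and $\phi(y)\ge y^2/(y+2)$.

Hence $Ee^{t(Y-K)}\le e^{|t|K/2}$. By Markov's inequality and a union bound, with probability $1-\delta$ the empirical mean of $Y$ is within $K/2+\epsilon$ of $K$ for every $Q$. Comparing $\hat Q$ with the best member of $\mathcal Q$ gives the lemma. $\square$

**Proof of Lemma 4.11:** *`GENERAL`.* For an example $x$,
$$Q_{a,b}(x)=\frac b{a+b}\,e^{\Lambda_1(a)+\Lambda_2(b)}+\frac a{a+b}\,e^{\Lambda_3(b)+\Lambda_4(a)},\tag{16}$$
where each $\Lambda_j$ is the log-likelihood of one half of $x$ under one half of a center. It is a sum of at most $n$ terms $\log\mathrm{round}(y)$, with $y$ affine in the parameter or in its reciprocal.

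Taylor expansion on dyadic intervals approximates $\log\mathrm{round}(y)$ to within $e^{-2L}$ by a piecewise polynomial with $O(L)$ pieces of degree $O(L)$. The sum has $O(nL)$ breakpoints. Sort them and sweep through the grid, updating the coefficients of the current polynomial at each breakpoint. This evaluates $\Lambda_j$ on the whole grid in time $\tilde O(n+\sqrt{n/\epsilon})$.

By (16), each of the $\tilde O(n/\epsilon)$ candidates then costs $O(1)$ time per example, and needs one running sum. Multiplying by $m'$ gives the time bound.

*`NEAR`.* Let $\chi_i=(x_i-\bar x_i)/v(\bar x_i)$. The ratio $Q_{a,b}(x)/D_{\bar x}(x)$ has the form (16). Each exponent is now $\Lambda(s)=\sum_i\log(1+su_i\chi_i)$, summed over $S$ or $T$, with $s\in\{a,-b,c/b,-c/a\}$. We have
$$\Lambda'(s)=\sum_iu_i\chi_i-s\sum_i\frac{u_i^2\chi_i^2}{1+su_i\chi_i}.$$
Given the label, the first sum has mean $O(1)$. By Hoeffding's inequality it is $O(\sqrt L)$ for all $m'$ examples, with good probability. At an admissible point, $|s|\le8$ and $1+su_i\chi_i\ge\alpha/2$.

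So when $(\log a,\log b)$ moves from an admissible point by a complex amount of at most $1/L$ in each variable, both terms of (16) change by a factor $1+O(L^{-1/2})$. The average log-likelihood is therefore analytic on this polydisc and varies there by $O(1)$.

Cut the admissible rectangle, in logarithmic coordinates, into $O(L^4)$ cells of side at most $1/(10L)$. By Cauchy's estimates, interpolation at Chebyshev nodes, with degree $O(L)$ in each variable, has error at most $e^{-L}$ on each cell. We accumulate the exact log-likelihood at these $O(L^6)$ nodes, at cost $\tilde O(n)$ per example. Afterwards we evaluate the interpolants at the $\tilde O(1/\epsilon)$ candidates, one at a time.

*`FAR`.* In terms of the log-odds $s$, the likelihood of $x$ is $(e^sD_{p''}(x)+D_{q'}(x))/(e^s+1)$. Its logarithm is analytic and varies by $O(1)$ on every disc of radius $1/L$ centered on the real axis. The same interpolation applies, in one variable. $\square$
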